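\documentclass[11pt, onecolumn, technote]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb}
\RequirePackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Mutual Information, Correlation and Prediction Error under Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlations and conditional mean prediction errors give lower bounds on
mutual information when the input is Gaussian. We determine, up to universal
constants, what remains of these bounds when the input is only known to be
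log-concave. If input and response each have a log-concave density then, under
any joint distribution, the mutual information is at least the Gaussian formula
in the canonical correlations divided by $1+C\rho\log(e/\rho)$. Here $\rho$ is
the largest canonical correlation and $C$ is universal. The Gaussian formula is
thus a lower bound up to a constant factor, and the factor tends to one as
$\rho\to0$, uniformly in the dimensions. Regression behaves differently. When a
log-concave input is predicted from an arbitrary response, a direction in which
a fraction $r$ of the variance is explained retains a share of order
$1/\log(e/r)$ of its Gaussian contribution. Exponential inputs show that this
order is optimal for every spectrum. Consequently, for log-concave inputs of
dimension $d$, the least information compatible with the normalised error
determinant $\nu$ of Bowsher and Voliotis has order
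$\log(1/\nu)/\log\{e+d/\log(1/\nu)\}$. The proofs use stochastic localisation,
Letwin's third moment bound and the slicing theorem.
\end{abstract}

\section{Introduction}

The mutual information $I(X;Z)$ between an input $X$ and a response $Z$ depends
on the whole of their joint distribution, while models and experiments often
supply little more than second moments. Inequalities that turn second moments
into guaranteed information are therefore useful. Bowsher and Voliotis
\cite{BV} give such inequalities for random vectors. One uses the covariance
matrix of $(X,Z)$. A tighter one has the form $\log(\nu^{-1/2})$, where $\nu$ is
the normalised determinant of the error in predicting $X$ from $Z$ by the
conditional mean. Both require $X$ to be Gaussian, or to be transformed so that
it is. The transformation presupposes that the input distribution is known, and
it changes the variable whose correlations or prediction error must be measured.

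Some assumption on the marginals is unavoidable, because high correlation is
compatible with arbitrarily little information \cite{Foster}. Here we ask how
far the bounds of \cite{BV} extend when Gaussianity is weakened to
log-concavity. This class includes exponential inputs and uniform inputs on
convex sets, which are natural under positivity and amplitude constraints. It
also permits strong dependence between the coordinates of the input.

Two general methods are already available. The first is the Shannon lower
bound, developed for log-concave sources in \cite{MK}. By the slicing theorem
\cite{KLslicing}, it loses at most a constant for each dimension. The best value
of that constant has recently been announced to be $\frac12\log(2\pi/e)$
\cite{OAI}. Even with this value, the resulting bound says nothing unless more
than $56\%$ of the variance is explained in some direction. The second method
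bounds the total explained variance by the information times the sub-Gaussian
constant of the input \cite{RussoZou,XuRaginsky}; see also
\cite[Lemma 1]{Khribch}. That constant is infinite for an exponential input. The
Kannan--Lov\'asz--Simonovits (KLS) theorem \cite{BKL,SZ,BK} does not supply it,
since it gives exponential rather than Gaussian concentration. What is left open
is the case of a response that explains a moderate or small part of the input in
each of many directions. For general log-concave inputs we know of no earlier
bound of the correct order in this case.

We obtain such bounds, with constants that do not depend on dimension. The
correlation bound survives up to a constant factor when both marginals are
log-concave, and the factor tends to one when all the correlations are small.
The regression bound loses a logarithm in each direction, and an example shows
that it must. Thus the tighter of the two Gaussian bounds is the less robust. A
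Gaussian approximation for the inner product of two \emph{independent}
log-concave vectors was conjectured in \cite{JLV} and is established in
\cite{Liu}. Our correlation bound is a counterpart for \emph{dependent} vectors,
whose mutual information may be proportional to the dimension. Eqs.
\ref{eq:mainA} and \ref{eq:mainB} below summarise the results.

\section{Setup and Notation}

Logarithms are natural, $\V$ denotes a covariance matrix, and $c$ and $C$ are
positive universal constants whose values may change. A random vector is
\emph{log-concave} if it has a density whose logarithm is concave, the value
$-\infty$ being allowed. Such a vector has finite moments of all orders, and its
images under surjective linear maps are log-concave. It is \emph{isotropic} if
it has mean zero and covariance $\Id$. We use the Frobenius norm $\|\cdot\|$ and
inner product for matrices and tensors. Functions of a symmetric matrix $A$ act
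on its eigenvalues, so that $\one\{A\le s\}$ is a spectral projection.

Let $X$ take values in $\R^d$. Following \cite{BV}, define
\[
\nu(X|Z)=\det(\E\{\V[X|Z]\})/\det(\V[X]).
\]
We call the eigenvalues $r_1\ge\dots\ge r_d$ of
$\V[X]^{-1/2}\,\V\{\E[X|Z]\}\,\V[X]^{-1/2}$ the \emph{explained fractions}. They
lie in $[0,1]$, and $\nu(X|Z)=\prod_i(1-r_i)$. When $Z$ is a vector with
non-singular covariance, we write $\rho_1\ge\rho_2\ge\dots$ for the canonical
correlations. These are the singular values of
$\V[X]^{-1/2}\mathrm{Cov}(X,Z)\V[Z]^{-1/2}$. A jointly Gaussian pair with the
same covariances has mutual information
\[
I_g=\frac12\sum_i\log\frac1{1-\rho_i^2}.
\]
For Gaussian $X$, Lemmas 3 and 8 of \cite{BV} state that $I(X;Z)\ge I_g$ and
$I(X;Z)\ge\frac12\sum_i\log\{1/(1-r_i)\}$. We shall prove that
\begin{align}
I(X;Z)&\ge \frac{I_g}{1+C\rho_1\log(e/\rho_1)}
&&\text{if $X$ and $Z$ are each log-concave,}\label{eq:mainA}\\
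I(X;Z)&\ge c\sum_i\varphi(r_i),\quad
\varphi(r)=\frac{\log\{1/(1-r)\}}{\log(e/r)},
&&\text{if $X$ is log-concave.}\label{eq:mainB}
\end{align}
Here $\varphi(0)=0$, $\varphi(1)=\infty$ and $0\log(e/0)=0$. Neither statement
assumes that the \emph{joint} distribution is log-concave, or that it has a
density.

We use two deep results about an isotropic log-concave vector $X$ in $\R^n$.
The first is due to Letwin \cite[Theorem 1.2 and proof of Theorem 1.1]{Letwin};
see also \cite{ChenKlartag}. For every $v\in\R^n$,
\begin{equation}
\big\|\E[\langle X,v\rangle XX^{\mathrm T}]\big\|^2\le 8|v|^2.\label{eq:letwin}
\end{equation}
The second is the slicing theorem of Klartag and Lehec \cite{KLslicing}, in its
equivalent form for densities \cite{Ball}: the density of $X$ is at most $L^n$,
for a universal $L$. We need it only for strongly predictable directions,
through the following form of the Shannon lower bound.

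\begin{lem}\label{lem:strong}
Let $X$ be isotropic and log-concave, and let $\hat X_i$ be functions of $Z$
with $\E(X_i-\hat X_i)^2=1-q_i$. Put $S=\{i:q_i>1/2\}$. Then
\[
\sum_{i\in S}\log\frac1{1-q_i}\le 2I(X;Z)+C|S|.
\]
\end{lem}
\begin{proof}
Given in the Appendix.
\end{proof}

\section{Decomposition of a log-concave vector}

Our strategy is to split a log-concave vector into a part that behaves as a
sub-Gaussian vector and a remainder with small second moment. Information
controls the predictability of the first part. The remainder is too small to
matter, however well it is predicted.

The splitting comes from Eldan's stochastic localisation \cite{Eldan}, which
amounts to observing the vector in Gaussian noise. Let $U$ be a centred
log-concave vector in $\R^n$ whose covariance has eigenvalues
$\sigma_1,\dots,\sigma_n$. Let $B$ be an independent standard Brownian motion,
put $\theta_t=tU+B_t$, and let $\mathcal F_t$ be the filtration of $\theta$.
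Write $m_t$, $A_t$ and $T_t$ for the mean, covariance and centred third moment
tensor of $U$ given $\mathcal F_t$. The conditional density is the original one
multiplied by $\exp(\langle\theta_t,x\rangle-t|x|^2/2)$ and normalised, so it is
log-concave. The innovation $W_t=\theta_t-\int_0^tm_v\,dv$ is an
$\mathcal F_t$-Brownian motion, and
\begin{equation}
dm_t=A_t\,dW_t,\qquad dA_t=T_t(dW_t)-A_t^2\,dt,\qquad
0\prec A_t\preceq t^{-1}\Id,\label{eq:SL}
\end{equation}
where $T(v)_{ij}=\sum_lT_{ijl}v_l$. These are the standard filtering equations
together with the Brascamp--Lieb variance bound \cite{LS,KLnotes}. Since
$\E|U-m_t|^2\le n/t$, we have $U=\int_0^\infty A_t\,dW_t$.

In an orthonormal eigenbasis of $A_t$, with eigenvalues $\lambda_i$, write
$T_{ijl}=(\lambda_i\lambda_j\lambda_l)^{1/2}\tau_{ijl}$. The symmetric tensor
$\tau$ is the third moment tensor of an isotropic log-concave vector. Eq.
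\ref{eq:letwin} therefore gives
\begin{equation}
\|\tau(v)\|^2\le8|v|^2,\qquad\text{and in particular}\qquad
\sum_{j,l}\tau_{ijl}^2\le8\quad\text{for each }i.\label{eq:tau}
\end{equation}

The next Lemma shows that the eigenvalues of $A_t$ seldom become large. Each
$\sigma_i$ contributes on its own scale, and the dimension does not appear.

\begin{lem}\label{lem:key}
Let $b>0$ and $\beta_t=b/(1-4bt)$. Then
\begin{equation}
\E\int_0^{1/(4b)}(1-4bt)^2\,\tr\big\{A_t^2\exp(-\beta_tA_t^{-1})\big\}\,dt
\le\sum_i\sigma_ie^{-b/\sigma_i}.\label{eq:key}
\end{equation}
Consequently, for every $s>0$,
\begin{equation}
\Delta(s)\triangleq\E\int_0^\infty\tr\big(A_t^2\one\{A_t>s\}\big)\,dt
\le6\sum_i\sigma_ie^{-s/(8\sigma_i)}.\label{eq:Delta}
\end{equation}
\end{lem}

Tracking $\tr f(A_t)$, and exploiting the symmetry of $T_t$, are ideas from
\cite{Chen,Guan}; see also \cite{KLnote}. Guan \cite{Guan} obtained the first
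dimension-free estimate of this kind, for isotropic vectors. We use a
time-dependent $f$ that accommodates an arbitrary initial covariance.

\begin{proof}
For $\beta>0$ let $f(\lambda)=\lambda e^{-\beta/\lambda}$, and write
$x_i=\beta/\lambda_i$. Then $f'(\lambda_i)=(1+x_i)e^{-x_i}$ and
$\partial_\beta f(\lambda_i)=-e^{-x_i}$. Let $D_{ij}$ be the divided difference
of $f'$ at $\lambda_i,\lambda_j$, equal to $f''(\lambda_i)$ when they coincide.
Put $F_t=\tr f(A_t)$, with $\beta=\beta_t$. By It\^o's formula and Eq.
\ref{eq:SL}, the drift of $F_t$ is
\begin{equation}
\frac12\sum_{i,j,l}D_{ij}\lambda_i\lambda_j\lambda_l\tau_{ijl}^2
-\sum_i\lambda_i^2(1+x_i)e^{-x_i}-\dot\beta_t\sum_ie^{-x_i}.\label{eq:drift}
\end{equation}

Changing variable from $\lambda$ to $x$ shows that $\lambda_i\lambda_jD_{ij}$
equals $\beta$ times the average of $xe^{-x}$ over the interval between $x_i$
and $x_j$. On $(0,\infty)$ this function lies below $g(x)=(x+2)e^{-x}$, which is
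convex and decreasing. Writing $g_i=g(x_i)$, we obtain
$\lambda_i\lambda_jD_{ij}\le\beta(g_i+g_j)/2$. Moreover $g_i$ increases with
$\lambda_i$, so that
$g_i\lambda_l+g_l\lambda_i\le g_i\lambda_i+g_l\lambda_l$. By the symmetry of
$\tau$ and Eq. \ref{eq:tau}, the first term of Eq. \ref{eq:drift} is at most
\[
\frac\beta2\sum_{i,j,l}g_i\lambda_l\tau_{ijl}^2
\le\frac\beta2\sum_{i,j,l}g_i\lambda_i\tau_{ijl}^2
\le4\beta\sum_ig_i\lambda_i
=\sum_i(4\beta^2+8\beta\lambda_i)e^{-x_i}.
\]
Since $\dot\beta_t=4\beta_t^2$, the drift is at most $8\beta_tF_t-G_t$, where
$G_t=\sum_i\lambda_i^2e^{-x_i}$. The derivative of $(1-4bt)^2$ is
$-8\beta_t(1-4bt)^2$. Hence
\[
(1-4bt)^2F_t+\int_0^t(1-4bv)^2G_v\,dv
\]
is a non-negative local supermartingale on $[0,1/(4b))$. Its expectation is at
most $F_0$, which proves Eq. \ref{eq:key}.

The integrand of Eq. \ref{eq:Delta} vanishes for $t\ge1/s$. Take $b=s/8$. For
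$t\le1/s$ and $\lambda>s$ we have $1-4bt\ge1/2$ and $\beta_t/\lambda\le1/4$. Eq.
\ref{eq:Delta} follows because $4e^{1/4}<6$.
\end{proof}

We next bring in side information $\xi$, a random element of a Polish space
such that $B$ is independent of $(U,\xi)$. Let
$\mathcal G_t=\sigma(\xi)\vee\mathcal F_t$ and
$u_t=\E[U|\mathcal G_t]-m_t$. The following is a standard consequence of the
relation between information and mean square error \cite{Duncan,GSV}.

\begin{lem}\label{lem:info}
Suppose $I(U;\xi)\le I<\infty$. Then $\E\int_0^\infty|u_t|^2dt\le2I$. For every
$\mathcal G_t$-progressive process $h$ with $\E\int_0^\infty|h_t|^2dt<\infty$,
\begin{equation}
\E\int_0^\infty\langle h_t,dW_t\rangle=\E\int_0^\infty\langle h_t,u_t\rangle\,dt
\le\Big(2I\,\E\int_0^\infty|h_t|^2dt\Big)^{1/2}.\label{eq:info}
\end{equation}
\end{lem}
\begin{proof}
Given in the Appendix.
\end{proof}

We can now define the splitting at level $s>0$. Put
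$A_t'=A_t\one\{A_t\le s\}$ and
\[
U_t'=\int_0^tA_v'\,dW_v,\qquad U'=U'_\infty,\qquad U''=U-U',\qquad
\Gamma'=\int_0^\infty(A_t')^2\,dt.
\]
The martingale representation of $U$ has been used for Gaussian comparisons in
\cite{EldanLehec,EMZ,PP}. The operator norm of $A'_t$ is at most
$s\wedge t^{-1}$, and $\int_0^\infty(s\wedge t^{-1})^2dt=2s$. Thus
$\Gamma'\preceq2s\,\Id$, while $\E|U''|^2=\Delta(s)$. If $y$ is a
square-integrable function of $\xi$, Eq. \ref{eq:info} with $h_t=A_t'y$ gives
\begin{equation}
\E\langle y,U'\rangle\le\big(2I\,\E\langle y,\Gamma'y\rangle\big)^{1/2}
\le\big(4sI\,\E|y|^2\big)^{1/2}.\label{eq:split}
\end{equation}

\section{Lower bounds from correlation}

\begin{theorem}\label{thm:corr}
Let $X$ and $Z$ each be log-concave, of any dimensions and with any joint
distribution. Then, for a universal constant $C$,
\[
I(X;Z)\ge\frac{I_g}{1+C\rho_1\log(e/\rho_1)}.
\]
In particular, $I(X;Z)\ge I_g/(1+C)$.
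\end{theorem}

The leading coefficient cannot be improved, since $I(X;Z)=I_g$ for a jointly
Gaussian pair. Notice that only the largest correlation needs to be small for
the denominator to be close to one. The information itself may be arbitrarily
large. The constant $C$ that the proof yields is large, and we have not tried to
optimise it.

The idea is to apply the first inequality of Eq. \ref{eq:split}, which would
give the Gaussian constant if $\Gamma'$ could be replaced by its mean. The
response may be correlated with $\Gamma'$, so this replacement needs
justification. We provide it by two further applications of Lemma
\ref{lem:info}.

\begin{proof}
Write $I=I(X;Z)$, and assume that $I<\infty$ and $\rho_1>0$. Pass to the
canonical variables with non-zero correlation. These form isotropic log-concave
vectors $(X_i)$ and $(Z_i)$, with $\E X_iZ_j=\rho_i\delta_{ij}$. Set
\[
U_i=\rho_i^{1/2}X_i,\qquad V_i=\rho_i^{1/2}Z_i,\qquad R=\mathrm{diag}(\rho_i),
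\qquad k=\sum_i\rho_i^2,\qquad\eta=(2I/k)^{1/2}.
\]
Both $U$ and $V$ have covariance $R$, and $\E\langle U,V\rangle=k=\tr R^2$.

Localise $U$ and $V$ using Brownian motions $B$ and $\bar B$, independent of
each other and of $(U,V)$. A bar indicates a quantity belonging to $V$. Lemma
\ref{lem:info} applies to $U$ with side information $(V,\bar B)$, and to $V$
with side information $(U,B)$. In each case the information is
$I(U;V)\le I$. Split both vectors at a level $s$ to be chosen, and put
\[
z_i=s/(8\rho_i),\qquad\omega=(1+z_1)e^{-z_1}.
\]
Then $(1+z_i)e^{-z_i}\le\omega$ for all $i$. Eq. \ref{eq:Delta} shows that
$\E|U''|^2$ and $\E|V''|^2$ are at most
$6\sum_i\rho_ie^{-z_i}\le48\omega k/s$.

\emph{Step 1: removing the remainders.} Expand $\E\langle U'+U'',V'+V''\rangle$.
Apply Eq. \ref{eq:split} to the three terms containing $U'$ or $V'$, and the
Cauchy--Schwarz inequality to $\E\langle U'',V''\rangle$. With
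$Q=\E\langle V',\Gamma'V'\rangle$, this gives
\begin{equation}
k\le(2IQ)^{1/2}+2(192\,\omega Ik)^{1/2}+48\omega k/s.\label{eq:step1}
\end{equation}

\emph{Step 2: replacing $V'$ by its quadratic variation.} Let
$\Gamma=\int_0^\infty A_t^2dt$, $\bar\Gamma=\int_0^\infty\bar A_t^2dt$ and
$P=\E\,\tr(\Gamma\bar\Gamma)$. Put $Q_t=\E\langle V_t',\Gamma'V_t'\rangle$ and
$Q^*=\sup_tQ_t$. Then $Q\le Q^*\le2s\,\tr R<\infty$. The matrix $\Gamma'$ is a
function of the side information $(U,B)$, so It\^o's formula gives
\[
\langle V_t',\Gamma'V_t'\rangle
=\tr\Big\{\Gamma'\int_0^t(\bar A_v')^2dv\Big\}
+2\int_0^t\langle\bar A_v'\Gamma'V_v',\,d\bar W_v\rangle.
\]
The trace is at most $\tr(\Gamma\bar\Gamma)$. Since
$(\Gamma')^2\preceq2s\Gamma'$, we have
$\E|\bar A_v'\Gamma'V_v'|^2\le2s(s\wedge v^{-1})^2Q^*$, whose integral is
$4s^2Q^*$. Eq. \ref{eq:info} yields $Q^*\le P+4s(2IQ^*)^{1/2}$, and therefore
\begin{equation}
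(Q/k)^{1/2}\le(P/k)^{1/2}+4s\eta.\label{eq:step2}
\end{equation}

\emph{Step 3: decoupling the quadratic variations.} By Eq. \ref{eq:SL},
$\Gamma=R+N$, where $N=\int_0^\infty T_t(dW_t)$. Eq. \ref{eq:tau} and the
inequality
$\lambda_i\lambda_j\lambda_l\le(\lambda_i^3+\lambda_j^3+\lambda_l^3)/3$ give
\[
\E\|N\|^2\le8\,\E\int_0^\infty\tr A_t^3\,dt=8\int_0^\infty\Delta(x)\,dx\le384k.
\]
The same holds for $\bar N=\bar\Gamma-R$. Both have mean zero, so that
$P=k+\E\langle N,\bar N\rangle$.

Let $T_t'$ be $T_t$ with $\one\{A_t\le s\}$ applied in all three indices. Put
$N'=\int_0^\infty T_t'(dW_t)$ and $N''=N-N'$. Every non-zero entry of
$T_t-T_t'$ in the eigenbasis involves an eigenvalue above $s$. Bounding
$\lambda_i\lambda_j\lambda_l$ by the cube of its largest factor gives
\[
\E\|N''\|^2\le24\,\E\int_0^\infty\tr\big(A_t^3\one\{A_t>s\}\big)dt
=24\Big\{s\Delta(s)+\int_s^\infty\Delta(x)\,dx\Big\}\le1152\,\omega k.
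\]
Hence $\E\langle N'',\bar N\rangle\le666\,\omega^{1/2}k$. Next, Eq. \ref{eq:tau}
implies $\|T_t'(v)\|^2\le8(s\wedge t^{-1})^3|v|^2$, and
$\int_0^\infty8(s\wedge t^{-1})^3dt=12s^2$. Define $h_t$ by
$\langle h_t,v\rangle=\langle T_t'(v),\bar N\rangle$. Since $\bar N$ is a
function of $(V,\bar B)$, Eq. \ref{eq:info} applies and gives
\[
\E\langle N',\bar N\rangle\le(2I\cdot12s^2\cdot384k)^{1/2}\le68s\eta k.
\]
Thus
\begin{equation}
P/k\le1+68s\eta+666\,\omega^{1/2}.\label{eq:step3}
\end{equation}

\emph{Step 4: choosing the level.} Eqs. \ref{eq:step1} to \ref{eq:step3},
together with $(1+x)^{1/2}\le1+x/2$, give
\[
1\le\eta\,(1+38s\eta+353\,\omega^{1/2})+48\omega/s.
\]
Let $\delta=\rho_1\log(e/\rho_1)$, which lies in $[\rho_1,1]$, and take
$s=64\delta$. Then $z_1=8\log(e/\rho_1)$ and
$\omega\le2e^{-z_1/2}\le\rho_1^4/27$. Either $\eta>1$, or else
$1-\delta/36\le\eta(1+2500\delta)$. In both cases
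\begin{equation}
k\le2I\,(1+C\delta).\label{eq:sumsq}
\end{equation}

If $\rho_1^2\le1/2$, then $2I_g\le k/(1-\rho_1^2)\le k(1+2\delta)$ and the
result follows. Otherwise $\delta>1/2$, so it suffices to show $I_g\le CI$. The
indices with $\rho_i^2\le1/2$ contribute at most $k$ to $I_g$, and there are at
most $2k$ others. Lemma \ref{lem:strong}, with $\hat X_i=\rho_iZ_i$ and
$q_i=\rho_i^2$, bounds their contribution by $I+Ck$. Eq. \ref{eq:sumsq}
completes the proof.
\end{proof}

\begin{rem}\label{rem:skew}
The correction in Theorem \ref{thm:corr} cannot be $o(\rho_1)$. Let $p$ be an
isotropic log-concave density on a bounded interval with third moment
$\mu_3\ne0$, for example a standardised right-triangular density. For small
$\rho>0$, the joint density $p(x)p(z)(1+\rho xz)$ has marginals $p$ and
correlation $\rho$. Expanding $(1+x)\log(1+x)$ gives
$I(X;Z)=\rho^2/2-\mu_3^2\rho^3/6+O(\rho^4)$, so that
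$I(X;Z)/I_g=1-\mu_3^2\rho/3+O(\rho^2)$. We do not know whether the logarithm in
the correction can be removed.
\end{rem}

\begin{rem}
Theorem 5 of \cite{BV} concerns regression of $Z$ on $X$, with
$M=\E[Z|X]$ Gaussian. Because $\mathrm{Cov}(M,Z)=\V[M]$, the Gaussian formula
for the pair $(M,Z)$ equals $\log\{\nu(Z|X)^{-1/2}\}$. Theorem \ref{thm:corr}
therefore also gives $I(X;Z)\ge c\log\{1/\nu(Z|X)\}$ whenever $M$ and $Z$ are
each log-concave.
\end{rem}

\section{Lower bounds from regression on the response}

We now allow an arbitrary response, and an arbitrary non-linear prediction of
$X$ from it.

\begin{theorem}\label{thm:reg}
Let $X$ be log-concave and let $Z$ be any random element, with explained
fractions $r_1\ge\dots\ge r_d$. Then
\begin{equation}
I(X;Z)\ge\frac1{288}\sum_i\frac{r_i}{\log(e/r_i)}
\qquad\text{and}\qquad I(X;Z)\ge c\sum_i\varphi(r_i).\label{eq:reg}
\end{equation}
Furthermore, for every $\varepsilon>0$ there is an $r_*>0$, depending only on
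$\varepsilon$, such that
\begin{equation}
I(X;Z)\ge\Big(\frac14-\varepsilon\Big)\sum_i\varphi(r_i)
\qquad\text{whenever }r_1\le r_*.\label{eq:quarter}
\end{equation}
\end{theorem}

If the input has independent coordinates, and these are the principal directions
of the prediction, a sum of this form follows from a scalar inequality and
superadditivity of information. Theorem \ref{thm:reg} says that, up to a
constant, every log-concave input behaves in this way in every basis. The proof
rescales direction $i$ so that the remainder in Eq. \ref{eq:Delta} is a small
multiple of the variance explained in that direction.

\begin{proof}
Write $I=I(X;Z)$ and assume $I<\infty$. After an affine change of variable, $X$
is isotropic and $\V\{\E[X|Z]\}=\mathrm{diag}(r_i)$. Discard the coordinates
with $r_i=0$; if none remain there is nothing to prove. Set
\[
\sigma_i=1/\log(e/r_i),\qquad U_i=\sigma_i^{1/2}X_i,\qquad y=\E[U|Z],\qquad
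k=\sum_i\sigma_ir_i.
\]
Then $\E|y|^2=\E\langle y,U\rangle=k$ and $I(U;y)\le I$. Localise $U$, with
side information $\xi=y$. Notice that $e^{-b/\sigma_i}=(r_i/e)^b$.

Split $U$ at level $s=32$. Eq. \ref{eq:Delta} gives
$\Delta(32)\le6e^{-4}k\le k/9$. By Eq. \ref{eq:split},
\[
k=\E\langle y,U'\rangle+\E\langle y,U''\rangle\le(128Ik)^{1/2}+k/3.
\]
Hence $k\le288I$, the first inequality of Eq. \ref{eq:reg}. For the second, the
indices with $r_i\le1/2$ contribute at most $2k$ to $\sum_i\varphi(r_i)$. Each
other index has $\sigma_ir_i>1/4$, so there are at most $4k$ of them. Since
$\varphi(r)\le\log\{1/(1-r)\}$, Lemma \ref{lem:strong} with
$\hat X=\E[X|Z]$ bounds their contribution by $2I+Ck$.

For Eq. \ref{eq:quarter} we may assume $I\le k$. Fix $t_0\in(0,1/4)$ and
$\alpha>0$, and choose $b>1$ with $4bt_0<1$. Eq. \ref{eq:key} gives
\[
\E\int_0^{t_0}\tr\big(A_t^2\one\{A_t>\alpha\}\big)dt\le Kkr_1^{b-1},\qquad
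K=(1-4bt_0)^{-2}\exp(\beta_{t_0}/\alpha).
\]
Split $m_t=\int_0^tA_v\,dW_v$ at level $\alpha$. Apply Eq. \ref{eq:info} to the
lower part and the Cauchy--Schwarz inequality to the upper part. For $t\le t_0$
we find
\[
\E\langle y,m_t\rangle\le(2I\alpha^2t_0k)^{1/2}+(Kr_1^{b-1})^{1/2}k\le\gamma k,
\qquad\gamma=\alpha+(Kr_1^{b-1})^{1/2}.
\]
Suppose $\gamma<1$. For $t\le t_0$ we then have
$\E\langle y,u_t\rangle=k-\E\langle y,m_t\rangle\ge(1-\gamma)k$, and so
$\E|u_t|^2\ge(1-\gamma)^2k$. For later times we use
$A_t\preceq t^{-1}\Id$:
\[
(1-\gamma)k\le\E\langle y,U-m_{t_0}\rangle
=\E\int_{t_0}^\infty\langle A_ty,u_t\rangle\,dt
\le\Big(\frac k{t_0}\,\E\int_{t_0}^\infty|u_t|^2dt\Big)^{1/2}.
\]
Each of the two time intervals thus contributes at least $(1-\gamma)^2t_0k$ to
$\E\int_0^\infty|u_t|^2dt\le2I$. Hence $I\ge(1-\gamma)^2t_0k$. Take $t_0$ close
to $1/4$, then $\alpha$ small, and then $r_1$ small. Since
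$\sum_i\varphi(r_i)\le k/(1-r_1)$, Eq. \ref{eq:quarter} follows.
\end{proof}

The logarithm is necessary, whatever the dimension and the explained fractions.
The reason is that a report of which exponential coordinates are unusually large
costs little information relative to the variance it explains.

\begin{theorem}\label{thm:sharp}
Let $1>r_1\ge\dots\ge r_d\ge0$, and let $X$ have independent standard
exponential coordinates. There is a response $Z$ in $\R^d$ such that $(X,Z)$ has
a joint density, the explained fractions are $r_1,\dots,r_d$, and
\[
I(X;Z)\le\frac32\sum_i\varphi(r_i).
\]
If $0<r_1\le1/2$, the factor $3/2$ can be replaced by $1+1/\log(e/r_1)$.
\end{theorem}
\begin{proof}
We use independent channels for the coordinates, so that the information adds
and it is enough to treat $d=1$. For $r=0$, let $Z$ be independent of $X$.

For $0<r\le1/2$, let $D=\one\{X>x\}$ and $Z=D+\zeta$, where $\zeta$ is
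independent and uniform on $(0,1)$. Observing $Z$ is equivalent to observing $D$
together with independent noise. With $p=e^{-x}$ we have
$\mathrm{Cov}(X,D)=px$, so the explained fraction is $x^2/(e^x-1)$. This exceeds
$1/2$ at $x=2$ and tends to zero, and hence equals $r$ for some $x>2$. Then
$p\le r/x^2$, which implies $x\ge\log(e/r)$. Therefore
\[
I(X;Z)=H(D)\le p(x+1)\le\frac rx\Big(1+\frac1x\Big)
\le\Big(1+\frac1x\Big)\varphi(r).
\]

For $1/2<r<1$, let $Z=tX+B_t$. By Eq. \ref{eq:SL} the explained fraction is
$\E\int_0^tA_v^2\,dv$. It increases continuously from $0$ to $1$, so we may
choose $t$ to make it equal $r$. Comparison with the best linear predictor gives
$1-r\le1/(1+t)$. Hence
$I(X;Z)\le\frac12\log(1+t)\le\frac12\log\{1/(1-r)\}\le\varphi(r)$.
\end{proof}

Theorems \ref{thm:reg} and \ref{thm:sharp} determine the least possible
information up to a universal factor. As $r_1\to0$ they determine it up to a
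factor tending to $4$, uniformly in $d$. We have not identified the exact
limiting constant.

The example also separates the two kinds of bound. For $r\le1/2$, the binary
response $D$ has squared correlation $r$ with $X$. Theorem \ref{thm:corr} is
therefore false if only the input is log-concave. On the other hand, an
increasing transformation makes $Z$ Gaussian without altering $r$ or $I(X;Z)$.
Assuming a log-concave response therefore does not remove the logarithm from
Theorem \ref{thm:reg}.

We now express the result in terms of the determinant alone.

\begin{cor}\label{cor:nu}
Let $d\ge1$, $0<\nu<1$ and $\ell=\log(1/\nu)$. Let $J(d,\nu)$ be the infimum of
$I(X;Z)$ over all pairs with $X$ log-concave in $\R^d$ and $\nu(X|Z)=\nu$. Then
\begin{equation}
\frac{c\,\ell}{\log(e+d/\ell)}\le J(d,\nu)\le\frac{3\ell}{\log(e+d/\ell)}.
\label{eq:nu}
\end{equation}
\end{cor}
\begin{proof}
Given in the Appendix.
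\end{proof}

\begin{rem}
The appeal to the slicing theorem cannot be avoided, because Eq. \ref{eq:nu}
implies it. Scale a log-concave $X$ so that $h(X)=h(G)$, where $h$ is
differential entropy and $G$ is an independent standard Gaussian vector. The
reverse entropy power inequality \cite{BM2012} provides a volume-preserving
linear map $L_0$ with $h(X+L_0G)\le h(G)+Cd$. For $Z=X+L_0G$ we then have
$I(X;Z)\le Cd$ and $\nu(X|Z)\le1/\det(\V[X])$. Eq. \ref{eq:nu} forces
$\log\det(\V[X])\le Cd$, which is the entropic form of slicing \cite{BM2011}.
\end{rem}

\section{Applications}

\subsection{Convergence in growing dimension}

Bowsher and Voliotis study the limit $\nu\to0$ for inputs with finite support,
and conjecture analogous results for variables with densities
\cite[Section III]{BV}. For log-concave inputs, Corollary \ref{cor:nu} gives an
exact criterion. Given sequences $d_n$ and $\nu_n$, the information diverges for
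\emph{every} sequence of pairs with $X_n$ log-concave in $\R^{d_n}$ and
$\nu(X_n|Z_n)=\nu_n$ if and only if
\[
\log(1/\nu_n)/\log(2d_n)\to\infty.
\]
Indeed, $\ell/\log(e+d/\ell)$ is increasing in $\ell$ and is at least
$\ell/\log(e+d)$ for $\ell\ge1$. It is also bounded in $d$ when $\ell$ is a
fixed multiple of $\log(2d)$. In fixed dimension, $\nu_n\to0$ is therefore
enough. In growing dimension, the determinant must decay faster than every power
of $d_n$. When $\log(1/\nu_n)=(\log d_n)^{1/2}$ and $d_n\to\infty$, it is even
possible that $\nu_n$ and $I(X_n;Z_n)$ both tend to zero.

\subsection{Rate distortion and capacity}

Let $X$ be isotropic and log-concave. For $0<D<1$, let $R(D)$ be the infimum of
$I(X;Z)$ subject to $\E|X-Z|^2\le dD$. The constraint implies
$\nu(X|Z)\le D^d$, by the trace--determinant inequality used in
\cite[Corollary 6]{BV}. Eq. \ref{eq:nu} then gives
\[
R(D)\ge\frac{c\,d\log(1/D)}{\log\{e+1/\log(1/D)\}}.
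\]
A centred vector of independent exponentials attains this order for every $d$
and $D$, by Theorem \ref{thm:sharp} with all $r_i=1-D$. As $D\to1$, the most
compressible log-concave source therefore needs a rate of order
$d(1-D)/\log\{1/(1-D)\}$, compared with $d(1-D)/2$ for the Gaussian source. The
additive bounds of \cite{MK} are vacuous in this range.

Finally, Eq. \ref{eq:reg} bounds the capacity of any channel for which some
log-concave input is allowed. If the input is confined to a convex body, one may
use the uniform distribution on that body and regress the input on the response
in its original units.

\section{Appendix}
\subsection{Additional proofs}

\begin{proof}
(Lemma \ref{lem:strong}) Assume that $I(X;Z)<\infty$ and $S$ is non-empty. The
vector $X_S$ is isotropic and log-concave, so the slicing theorem gives
$h(X_S)\ge-|S|\log L$. Since Gaussian variables maximise entropy for a given
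second moment,
\[
h(X_S|\hat X_S)\le\sum_{i\in S}h(X_i-\hat X_i)
\le\frac12\sum_{i\in S}\log\{2\pi e(1-q_i)\}.
\]
The result follows from $I(X;Z)\ge h(X_S)-h(X_S|\hat X_S)$. In particular, no
$q_i$ can equal one.
\end{proof}

\begin{proof}
(Lemma \ref{lem:info}) The identity of \cite{Duncan,GSV} states that
$I(U;\theta_t)=\frac12\int_0^t\E|U-m_v|^2dv$. Applied conditionally on $\xi$, it
gives
$I(U;\theta_t|\xi)=\frac12\int_0^t\E|U-\E[U|\mathcal G_v]|^2dv$. The two
integrands differ by $\E|u_v|^2$. Since $\xi\to U\to\theta_t$ is a Markov chain,
\[
\frac12\,\E\int_0^t|u_v|^2dv=I(U;\theta_t)-I(U;\theta_t|\xi)
=I(\xi;\theta_t)\le I(\xi;U).
\]
Letting $t\to\infty$ proves the first claim.

By the innovation theorem \cite{LS},
$\tilde W_t=\theta_t-\int_0^t\E[U|\mathcal G_v]\,dv$ is a
$\mathcal G_t$-Brownian motion. Hence $dW_t=d\tilde W_t+u_t\,dt$, and $W$ is a
$\mathcal G_t$-semimartingale. Integrals of $\mathcal F_t$-adapted processes
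against $W$ are the same in the two filtrations \cite[Chapter II]{Protter}. The
integral of $h$ against $\tilde W$ has mean zero. This gives the equality in Eq.
\ref{eq:info}, and the Cauchy--Schwarz inequality gives the bound.
\end{proof}

\begin{proof}
(Corollary \ref{cor:nu}) Put $\ell_i=\log\{1/(1-r_i)\}$, so that
$\sum_i\ell_i=\ell$. The indices with $\ell_i\ge\ell/(2d)$ carry at least half
of this sum. For them $1/r_i\le1+1/\ell_i\le1+2d/\ell$, and so
$\log(e/r_i)\le3\log(e+d/\ell)$. Thus
$\sum_i\varphi(r_i)\ge\ell/\{6\log(e+d/\ell)\}$, and Theorem \ref{thm:reg} gives
the lower bound.

For the upper bound, apply Theorem \ref{thm:sharp} with every $r_i$ equal to
$r=1-e^{-\ell/d}$. Since $r\le\min(1,\ell/d)$, we have
$\log(e/r)\ge\frac12\log(e+d/\ell)$. Hence
$\frac32d\,\varphi(r)\le3\ell/\log(e+d/\ell)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BV} C. G. Bowsher and M. Voliotis, Mutual information and conditional
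mean prediction error, arXiv:1407.7165, 2014.

\bibitem{Foster} D. V. Foster and P. Grassberger, Lower bounds on mutual
information, \emph{Phys. Rev. E} 83, 010101, 2011.

\bibitem{MK} A. Marsiglietti and V. Kostina, A lower bound on the differential
entropy of log-concave random vectors with applications, \emph{Entropy} 20, 185,
2018.

\bibitem{KLslicing} B. Klartag and J. Lehec, Affirmative resolution of
Bourgain's slicing problem using Guan's bound, \emph{Geom. Funct. Anal.} 35,
1147--1168, 2025.

\bibitem{OAI} OpenAI, A sharp entropy bound and the simplex inequality for
isotropic constants, preprint, github.com/openai/math, 2026.

\bibitem{RussoZou} D. Russo and J. Zou, How much does your data exploration
overfit? Controlling bias via information usage, \emph{IEEE Trans. Inf. Theory}
66, 302--323, 2020.

\bibitem{XuRaginsky} A. Xu and M. Raginsky, Information-theoretic analysis of
generalization capability of learning algorithms, \emph{Adv. Neural Inf.
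Process. Syst.} 30, 2017.

\bibitem{Khribch} E. M. Khribch and B.-E. Ch\'erief-Abdellatif, Information,
estimation and the sub-Gaussian comparison theorem, arXiv:2612.31552, 2026.

\bibitem{BKL} P. Bizeul, B. Klartag and J. Lehec, Presenting a proof of the
Kannan--Lov\'asz--Simonovits conjecture, arXiv:2610.05474, 2026.

\bibitem{SZ} Song and Zhang, An $O(1)$ bound for the KLS constant,
arXiv:2610.01447v2, 2026.

\bibitem{BK} K. Balasubramanian and S. Kasiviswanathan, A dimension-free bound
on the Poincar\'e constant of isotropic log-concave measures, arXiv:2610.07728,
2026.

\bibitem{JLV} H. Jiang, Y. T. Lee and S. S. Vempala, A generalized central limit
conjecture for convex bodies, in \emph{Geometric Aspects of Functional
Analysis}, Springer, 2020.

\bibitem{Liu} T. Liu, Stein kernels and normal approximation for log-concave
bilinear forms, arXiv:2608.27657, 2026.

\bibitem{Letwin} B. Letwin, The KLS constant is $O(\log^{1/4}n)$,
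arXiv:2607.24164, 2026.

\bibitem{ChenKlartag} Y. Chen and B. Klartag, Digesting the proof of the sharp
thin-shell inequality, arXiv:2607.23307, 2026.

\bibitem{Ball} K. Ball, Logarithmically concave functions and sections of convex
sets in $\R^n$, \emph{Studia Math.} 88, 69--84, 1988.

\bibitem{Eldan} R. Eldan, Thin shell implies spectral gap up to polylog via a
stochastic localization scheme, \emph{Geom. Funct. Anal.} 23, 532--569, 2013.

\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random
Processes I}, 2nd ed., Springer, 2001, Chapters 7 and 8.

\bibitem{KLnotes} B. Klartag and J. Lehec, Isoperimetric inequalities in
high-dimensional convex sets, arXiv:2406.01324, 2024.

\bibitem{Chen} Y. Chen, An almost constant lower bound of the isoperimetric
coefficient in the KLS conjecture, \emph{Geom. Funct. Anal.} 31, 34--61, 2021.

\bibitem{Guan} Q. Guan, A note on Bourgain's slicing problem, arXiv:2412.09075,
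2024.

\bibitem{KLnote} B. Klartag and J. Lehec, A note on slicing, arXiv:2611.32328,
2026.

\bibitem{Duncan} T. E. Duncan, On the calculation of mutual information,
\emph{SIAM J. Appl. Math.} 19, 215--220, 1970.

\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, Mutual information and minimum
mean-square error in Gaussian channels, \emph{IEEE Trans. Inf. Theory} 51,
1261--1282, 2005.

\bibitem{EldanLehec} R. Eldan and J. Lehec, Bounding the norm of a log-concave
vector via thin-shell estimates, in \emph{Geometric Aspects of Functional
Analysis}, Springer, 2014.

\bibitem{EMZ} R. Eldan, D. Mikulincer and A. Zhai, The CLT in high dimensions:
quantitative bounds via martingale embedding, \emph{Ann. Probab.} 48,
2494--2524, 2020.

\bibitem{PP} G. Paouris and R. Pathak, Optimal mean width and metric entropy
estimates for convex bodies, arXiv:2607.29522, 2026.

\bibitem{BM2012} S. Bobkov and M. Madiman, Reverse Brunn--Minkowski and reverse
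entropy power inequalities for convex measures, \emph{J. Funct. Anal.} 262,
3309--3339, 2012.

\bibitem{BM2011} S. Bobkov and M. Madiman, The entropy per coordinate of a
random vector is highly constrained under convexity conditions, \emph{IEEE
Trans. Inf. Theory} 57, 4940--4954, 2011.

\bibitem{Protter} P. E. Protter, \emph{Stochastic Integration and Differential
Equations}, 2nd ed., Springer, 2005.

\end{thebibliography}

\end{document}
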